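# Can Hidden Variables Imitate Influence? Imitability of the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the causal independent cascade (IC) model, nodes are activated both by their neighbors and by independent hidden variables. We ask when hidden variables alone can reproduce the exact distribution of the final active set of a cascade. For acyclic networks we give a dichotomy: imitation is either impossible for all parameter values or possible whenever spontaneous activation is rare enough, and a four-node structure decides which. On undirected networks, rare enough cascades can always be imitated. Our main result shows that imitation breaks down at a spectral threshold. For bounded-degree trees without nodes of degree two, and parameters below a constant, the critical rate of spontaneous activation has the order of the second Laplacian eigenvalue. The negative half of this result applies to every bounded-degree network that contains such a tree as an induced subgraph.

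## 1 Introduction

When friends adopt the same product, the reason may be influence or a common cause that we cannot see. Feng and Chen [1] put both mechanisms into one model by adding independent hidden variables to the IC model [2]. They fix the hidden structure in advance, with variables that affect one node, two nodes or all nodes, and study whether the parameters are identifiable.

An analyst seldom knows the hidden structure. A skeptic can therefore claim that there is no influence at all, and that suitable hidden variables account for the data. In this paper we ask when this claim can be refuted. We call an IC model *imitable* if hidden variables of the kind used in [1], in any number and with any children, produce its distribution without any edge between observed nodes. In the imitation, seeding a node affects nobody else, yet no number of observed final sets separates the two models.

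We obtain three main results.

First, on a directed acyclic graph (DAG), influence is never imitable if some node has a child and two nonadjacent parents. On every other DAG, and on every undirected network, it is imitable once the probability $q$ of spontaneous activation is small enough.

Second, we determine how small $q$ must be on undirected bounded-degree trees without nodes of degree two. When the parameters are below a constant that depends only on the degree bound, the threshold is of order $\lambda_2$, the second smallest eigenvalue of the unweighted Laplacian. For $n$ nodes this is $\Theta(1/n)$ on a complete 3-regular tree and $\Theta(1/n^2)$ on a comb. The order does not depend on the influence probabilities. It follows that, for fixed small parameters, influence cannot be imitated on any large square grid.

Third, for arbitrary uniform parameters, we show that three well-chosen nodes of a long branching tree already refute every imitation.

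The threshold comes from collisions. The natural imitation gives each seed its own independent copy of the cascade. When two real cascades meet, they make one attempt on each onward edge, whereas two copies make two. The corrections this requires accumulate along a tree according to Gaussian elimination on its Laplacian, until some hidden variable would need a negative probability.

## 2 Related Work

**Influence versus Confounding.** Shalizi and Thomas [3] show that contagion and latent homophily are confounded in the absence of parametric assumptions. Existing tests use sequences of actions over time [4] or assumptions on the form of the dependence in a growing network [5]. Hyttinen, Eberhardt and Hoyer [6] identify confounded noisy-OR models from experiments. Their disturbances have an arbitrary joint distribution, so imitation is trivial there. The independence of the hidden variables in [1] is what makes it a real question. Our imitating models are two-layer noisy-OR networks, whose learning is studied in [7]. The obstruction we find in DAGs is a relative of the Y structure [8], except that the child may be adjacent to both parents.

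**Poisson Representable Processes.** The closest mathematical work is by Forsström, Gantert and Steif [9], who ask which binary processes are unions of a Poisson collection of sets. This is imitation by hidden variables that activate their children with certainty. They prove that positively associated Markov chains are representable, and that certain tree-indexed Markov chains and Ising models are not. The criterion in Lemma 1(b) belongs to this theory and to the older theory of union-infinitely divisible random sets [10]. Our negative results exclude the larger class of noisy hidden variables. To our knowledge, imitability of cascades has not been studied, and no spectral threshold was known for either class. From spectral graph theory we borrow algebraic connectivity [11] and the Perron values of branches [12].

## 3 Model and Problem Definitions

Let $G=(V,E)$ be a finite directed graph with weights $p_{uv}\in(0,1)$ on its edges, and put $p_{uv}=0$ on non-edges. Each node $v$ is a *seed* with probability $q_v\in(0,1)$ and each edge $(u,v)$ is *live* with probability $p_{uv}$, all independently. The final active set $X$ consists of the nodes reachable from seeds along live edges, and $X_v$ indicates whether $v\in X$. This is the Markovian IC model of [1], with cycles allowed. Only the distribution of $X$ is observed.

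The model is *undirected* if $p_{uv}=p_{vu}$ for all $u,v$. Propagation tries at most one direction of each edge, so $X$ is then distributed as the union of the bond percolation clusters that contain a seed.

An *influence-free model* has finitely many independent hidden variables $U_k$ and no edges between observed nodes. The variable $U_k$ equals $1$ with probability $r_k$, and in that case activates each node $v$ independently with probability $q_{k,v}\in[0,1]$. Writing $g(A)=\Pr(X\cap A=\emptyset)$, such a model satisfies

$$g(A)=\prod_k g_k(A),\qquad g_k(A)=1-r_k+r_k\prod_{v\in A}(1-q_{k,v}).\tag{1}$$

**Definition 1 (Imitability).** An IC model is *imitable* if some influence-free model gives the same distribution of $X$.

Since $\Pr(X=\emptyset)>0$, all factors in (1) are positive in an imitation. We define

$$F(S)=\log\frac{\Pr(X\subseteq S)}{\Pr(X=\emptyset)},\qquad \mu(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(S),$$

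and call $\mu(T)$ the *intensity* of $T$. A set is *connected* if it induces a connected graph when directions are ignored.

**Lemma 1.** *The following statements hold, also when some $q_v$ are zero.*

*(a) If $S_1,S_2$ are disjoint and no edge joins them, then $F(S_1\cup S_2)=F(S_1)+F(S_2)$. Hence $\mu(T)=0$ for disconnected $T$.*

*(b) If all intensities are nonnegative, the model has an imitation with all $q_{k,v}\in\{0,1\}$.*

*Proof.* (a) Let $R(T)$ be the probability that the seeds in $T$ activate all of $T$ using edges inside $T$. Then

$$\frac{\Pr(X=T)}{\Pr(X=\emptyset)}=R(T)\prod_{v\in T}(1-q_v)^{-1}\prod_{u\in T,\,v\notin T}(1-p_{uv}).$$

This is multiplicative over nonadjacent parts of $T$. Summing over $T\subseteq S_1\cup S_2$ gives the claim.

(b) For each nonempty $T$, let a hidden variable activate exactly $T$ with probability $1-e^{-\mu(T)}$. The active set lies in $S$ with probability $\exp(-\sum_{T\not\subseteq S}\mu(T))=e^{F(S)-F(V)}=\Pr(X\subseteq S)$. ∎

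## 4 General Conditions on Imitability

A *root* of $T$ is a node of $T$ that reaches all of $T$ by directed paths inside $T$.

**Theorem 1 (Imitability of Rare Cascades).** *Suppose that every connected set has a root, as in any undirected network. For every choice of weights there is $q^*>0$ such that all intensities are nonnegative whenever all $q_v\in[0,q^*)$. The model is then imitable.*

*Proof.* By Lemma 1 it suffices to consider a connected set $T$. Let $R_v$ be the set reached from $v$ along live edges. At $\boldsymbol q=0$ we have $\partial F(S)/\partial q_v=\Pr(R_v\subseteq S)$, so $\partial\mu(T)/\partial q_v=\Pr(R_v=T)$. For a root $v$ of $T$ this derivative is positive, and it stays positive near $\boldsymbol q=0$.

An in-neighbor in $T$ of a root is again a root. So if $q_v=0$ at all roots, no root is active on the event $X\subseteq T$. Then $F(S)$, for $S\subseteq T$, does not depend on which roots lie in $S$, and $\mu(T)=0$. Raising the $q_v$ of the roots from zero now gives $\mu(T)\ge0$. ∎

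For the opposite direction, take distinct $u,w\notin A$ and set

$$\Gamma_{uw}(A)=g(A)\,g(A\cup\{u,w\})-g(A\cup\{u\})\,g(A\cup\{w\}).$$

This is the determinant of the $2\times2$ table $\Pr(X_u=i,X_w=j,X\cap A=\emptyset)$. In particular, $\Gamma_{uw}(\emptyset)=\mathrm{Cov}(X_u,X_w)$.

**Theorem 2 (An Inequality for Influence-Free Models).** *In every influence-free model, $0\le\Gamma_{uw}(A')\le\Gamma_{uw}(A)$ whenever $A\subseteq A'\subseteq V\setminus\{u,w\}$.*

*Proof.* Put $\alpha_k=g_k(A)g_k(A\cup\{u,w\})$ and $\beta_k=g_k(A\cup\{u\})g_k(A\cup\{w\})$. Telescoping $\prod\alpha_k-\prod\beta_k$ and expanding $\alpha_k-\beta_k$ gives

$$\Gamma_{uw}(A)=\sum_k r_k(1-r_k)\,q_{k,u}q_{k,w}\prod_{v\in A}(1-q_{k,v})\prod_{j<k}\alpha_j\prod_{j>k}\beta_j.\tag{2}$$

Every factor is nonnegative and nonincreasing in $A$. ∎

## 5 Imitability of the Acyclic IC Model

**Theorem 3 (Dichotomy for DAGs).** *Let $G$ be a DAG. If some node has a child and two nonadjacent parents, then no IC model on $G$ is imitable. Otherwise, for every choice of weights, the model is imitable when $\max_v q_v$ is small enough.*

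*Proof.* Let $v$ have a child and nonadjacent parents $u,w$. Let $W$ consist of $v$ and its descendants, and put $A=V\setminus(W\cup\{u,w\})$. The set $X\setminus W$ follows the IC model on $G-W$, so Lemma 1(a) gives $\Gamma_{uw}(A)=0$.

Now take $A'=V\setminus\{u,v,w\}\supseteq A$ and $d=\prod_y(1-p_{vy})\in(0,1)$. Sum the Bayesian network factorization over $X_v$. Up to positive row and column factors, the table for $A'$ has entries

$$d+(1-d)(1-q_v)(1-p_{uv})^i(1-p_{wv})^j.$$

Its determinant is $d(1-d)(1-q_v)p_{uv}p_{wv}>0$, so Theorem 2 excludes an imitation.

If there is no such node, redirect each edge that enters a sink to its own new copy of that sink, with seeding probability zero. In the resulting DAG, any two parents of a node are adjacent. A connected set cannot have two sources, because a shortest path between them within the set would contain a node with two nonadjacent parents. So every connected set has a root, and Theorem 1 gives an imitation by variables that activate fixed sets. A sink of $G$ is active exactly when it or one of its copies is active in the new DAG. Mapping the copies back to the sinks therefore yields an imitation on $G$. ∎

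## 6 Imitability of the Undirected IC Model

In this section all nodes have the same seeding probability $q$. For a tree $H$ with at least two nodes, $\lambda_2(H)$ is the second smallest eigenvalue of its unweighted Laplacian.

### 6.1 The Spectral Threshold

**Theorem 4 (Spectral Threshold for Imitability).** *For every $\Delta\ge3$ there are $\varepsilon,c,C>0$ with the following property. Consider an undirected IC model on a graph $G$ of maximum degree at most $\Delta$, in which $q$ and all weights are at most $\varepsilon$.*

*(a) If $G$ is a tree and $q\le c\,\lambda_2(G)$, the model is imitable.*

*(b) If $G$ has an induced subtree $H$ in which no node has degree two, and $q\ge C\lambda_2(H)$, the model is not imitable.*

The weights may be unequal, and they may be much larger or much smaller than $q$.

*Proof (Outline).* We first show that noisy hidden variables cannot give a subtree negative intensity. We then attach a number $x$ to each rooted subtree. If the numbers of its children sum to a small value $m$, then $x\approx q+m+\Theta(m^2)$ at a branching node. This matches the pivot recursion for the Laplacian shifted by $\Theta(q)$. Below the threshold all these numbers stay small, and all subtrees have positive intensity. Above it, $x$ passes through a pole, and we construct a subtree of negative intensity. Appendix A gives the full proof. ∎

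For trees without nodes of degree two, the two parts match up to a constant. Part (b) also covers networks with cycles.

**Corollary 1.** *In the setting of Theorem 4, let $G$ be either the $(\ell+1)\times(\ell+1)$ square grid, or a connected graph with minimum degree at least $3$, girth at least $7$ and diameter $\ell$. If $q\ge24C/\ell^2$, the model is not imitable.*

Some branching is necessary, because undirected paths are imitable for all parameters. Indeed, for an interval $T$ with distinct ends $u,w$, Lemma 1(a) gives

$$\mu(T)=F(T)-F(T\setminus\{u\})-F(T\setminus\{w\})+F(T\setminus\{u,w\}).$$

Van den Berg and Kahn [13] proved that, in bond percolation, the probability $h(A)$ that a fixed vertex is joined to no vertex of $A$ satisfies $h(A)h(B)\le h(A\cap B)h(A\cup B)$. Taking the fixed vertex to be an extra one, joined to each node with probability $q$, gives $\mu(T)\ge0$.

### 6.2 A Three-Node Certificate for Arbitrary Parameters

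**Theorem 5 (Non-Imitability of Long Branching Trees).** *Let $G$ be a tree of maximum degree at most $\Delta$ with all weights equal to $p$, where $p,q\in(0,1)$ are arbitrary. Let $v$ be the midpoint of a path with $2\ell$ edges and ends $u,w$, and let $y$ be a neighbor of $v$ off this path. If*

$$\ell>\frac{3}{pq(1-q)^2(1-p)^{2\Delta}},$$

*then $\Gamma_{uw}(\{y\})>\Gamma_{uw}(\emptyset)$. Hence no influence-free model reproduces even the distribution of $(X_u,X_w,X_y)$.*

*Proof (Outline).* The covariance of the ends of a path is an explicit factor times the expected number of seeded clusters on the path. Requiring $X_y=0$ adds a term in which this number is replaced by the product of the numbers for the two halves. Appendix B gives the details. ∎

## 7 Conclusion

Independent hidden variables can imitate rare cascades on every undirected network, but collisions between cascades limit this ability. On branching trees the limit is given by the algebraic connectivity.

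Several questions remain open. We do not know whether imitability is monotone in $q$, and for networks with cycles our positive result is not quantitative. Like those of [1], our results concern exact distributions. The violations in Section 6 can be exponentially small in the size of the witnessing subtree, so the number of samples needed to detect influence is a natural next question.

## References

1. Feng, S., Chen, W.: Causal inference for influence propagation: identifiability of the independent cascade model. CSoNet (2021). arXiv:2107.04224
2. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. KDD (2003)
3. Shalizi, C.R., Thomas, A.C.: Homophily and contagion are generically confounded in observational social network studies. Sociol. Methods Res. 40 (2011)
4. Ver Steeg, G., Galstyan, A.: Statistical tests for contagion in observational social network studies. AISTATS (2013)
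5. Wu, Y., Bhattacharya, R.: Network causal effect estimation in graphical models of contagion and latent confounding. arXiv:2411.01371
6. Hyttinen, A., Eberhardt, F., Hoyer, P.O.: Noisy-OR models with latent confounding. UAI (2011)
7. Halpern, Y., Sontag, D.: Unsupervised learning of noisy-or Bayesian networks. UAI (2013)
8. Mani, S., Spirtes, P., Cooper, G.F.: A theoretical study of Y structures for causal discovery. UAI (2006)
9. Forsström, M.P., Gantert, N., Steif, J.E.: Poisson representable processes. arXiv:2401.13412
10. Molchanov, I.: Theory of Random Sets. Springer (2005)
11. Fiedler, M.: Algebraic connectivity of graphs. Czechoslovak Math. J. 23 (1973)
12. Kirkland, S., Neumann, M., Shader, B.L.: Characteristic vertices of weighted trees via Perron values. Linear Multilinear Algebra 40 (1996)
13. van den Berg, J., Kahn, J.: A correlation inequality for connection events in percolation. Ann. Probab. 29 (2001)

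# Appendix

## A Proof for the Spectral Threshold (Theorem 4)

We work in the setting of Theorem 4. Constants in $O(\cdot)$ depend only on $\Delta$, and $\varepsilon$ is chosen last.

### A.1 Imitation Forces Nonnegative Intensities

**Lemma 2.** *For small enough $\varepsilon$, if the model is imitable and $T$ induces a tree with $|T|\ge3$, then $\mu(T)\ge0$.*

*Proof.* By (1), $\mu(T)=\sum_k\mu_k$, where $\mu_k=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log g_k(V\setminus S)$. Fix $k$ and put $\pi=\prod_{v\notin T}(1-q_{k,v})$. We have $\mu_k=0$ if $r_k\in\{0,1\}$, if $\pi=0$, or if $q_{k,v}=0$ for some $v\in T$. Assume that none of these holds.

Let $v$ be an internal node of $T$, with neighbors $u,w\in T$. Lemma 1(a) gives $\Gamma_{uw}((V\setminus T)\cup\{v\})=0$. The $k$-th term of (2) must then vanish, so $q_{k,v}=1$.

Thus $r_k$ is at most the probability that all internal nodes of $T$ are active. An active node is a seed or has a live incoming edge. These events are independent for different nodes, and each has probability at most $(\Delta+1)\varepsilon$. There are at least $|T|/(\Delta+1)$ internal nodes, so $r_k\le4^{-|T|}$ for small $\varepsilon$. Hence $o=r_k/(1-r_k)\le2^{-|T|-1}$. Expanding the logarithm,

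$$\mu_k=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}(o\pi)^j\prod_{v\in T}\bigl(1-(1-q_{k,v})^j\bigr).$$

In absolute value, the $j$-th term is at most $o^{j-1}j^{|T|}\le2^{1-j}$ times the first. Therefore $\mu_k\ge0$. ∎

### A.2 A Recursion for Intensities

A *branch* is a set $B$ that induces a tree, together with a root $v\in B$ and a *stem*, which is an edge from $v$ to a node outside $B$. The other edges leaving $B$ are *exits*. Removing $v$ leaves the *children* $B_1,\dots,B_k$, where $0\le k<\Delta$. These are branches whose stems end at $v$ and have weights $p_1,\dots,p_k$. The *sub-branches* of $B$ are $B$, its children, their children, and so on.

Fix $S\subseteq B$, and sample the seeds in $B$, the edges inside $B$ and the exits. A cluster of $B$ is *confined* if it lies in $S$ and has no open exit. The outcome is *good* if every cluster with a seed is confined. Conditionally on a good outcome, let $\zeta=\zeta_B(S)$ be the probability that the cluster of $v$ is confined, and let $\eta=\eta_B(S)$ be the probability that it has a seed.

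If $v\notin S$, then $\zeta=\eta=0$. If $v\in S$, let $d$ be the probability that all exits at $v$ are closed. Let $\zeta_i,\eta_i$ be the values for $B_i$ and $S\cap B_i$, and put $u_i=p_i\zeta_i$, $s_i=p_i\eta_i$ and

$$A_1=d\prod_i(1-p_i+u_i),\quad A_2=(1-q)\prod_i(1-s_i),\quad A_3=(1-q)\,d\prod_i(1-p_i+u_i-s_i).$$

Given that all children are good, these are the probabilities that the cluster of $v$ is confined, seedless, and both. Hence

$$\zeta=\frac{A_1}{A_1+A_2-A_3},\qquad \eta=\frac{A_1-A_3}{A_1+A_2-A_3}.\tag{3}$$

Define a linear functional on polynomials $\varphi(\zeta,\eta)$ by

$$\Lambda_B(\varphi)=\sum_{S\subseteq B}(-1)^{|B\setminus S|}\varphi(\zeta_B(S),\eta_B(S)).$$

It vanishes on constants. Put

$$a_B=\Lambda_B(\eta),\qquad b_B=\Lambda_B(\zeta),\qquad x_B=a_B/b_B.$$

For a single node, (3) gives $b_B>0$ and $x_B=q$.

We use the norm $\|\sum c_{jl}\zeta^j\eta^l\|=\sum|c_{jl}|2^{j+l}$ and its dual norm. Let $E_x=E_0+xI$, where

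$$E_0\varphi=\varphi(\zeta,0),\qquad I\varphi=\int_0^\zeta\partial_\eta\varphi(t,0)\,dt.$$

The operators $E_0$, $I$ and, for $|x|\le1$, $E_x$ have norm at most $1$. We call $B$ *$K$-regular* if $b_B\ne0$, $|x_B|\le1$, and

$$\|\Lambda_B\|\le K|b_B|,\qquad \|\Lambda_B-\Lambda_BE_{x_B}\|\le K(q+x_B^2)|b_B|.$$

A subscript $i$ will refer to the child $B_i$.

**Lemma 3.** *There are $\delta_0\in(0,1/10]$ and $K_0\ge1$, depending only on $\Delta$, such that the following hold for every $K\ge K_0$ and all $\varepsilon$ small enough in terms of $\Delta$ and $K$.*

*(i) Let the children of $B$ be $K$-regular. Put $m=\sum x_i$, $\bar m=\sum|x_i|$ and $e=\sum_{i<j}x_ix_j$. Suppose that $\bar m\le\delta_0$ and $\bar m\le|m|+2q$. Then $B$ is $K_0$-regular, $b_B$ has the sign of $\prod b_i$, and*

$$\bigl|x_B-m-q-(2^{k-1}-1)(m^2-e)\bigr|\le(q+\bar m^2)/10.\tag{4}$$

*(ii) Let $B$ have two children, where $B_2$ is a single node and $0<\|\Lambda_1\|\le K(|a_1|+|b_1|)$. Then $\|\Lambda_B\|\le K_0(|a_B|+|b_B|)$, and $(a_B,b_B)$ is a positive multiple of*

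$$(a_1,\;b_1-a_1)+O(K\varepsilon)(|a_1|+|b_1|).$$

*Proof.* Let $\Psi$ be the map (3), with $u_i,s_i,p_i,1-d,q$ regarded as independent complex variables. On a closed polydisc of some radius $r=r(\Delta)$ about the origin, it is analytic and both coordinates have modulus at most $2$. By Cauchy's estimate, the Taylor coefficients of $\varphi\circ\Psi$ of degree $h$ are at most $\|\varphi\|r^{-h}$.

*Step 1: expansion.* For (i), put $N=\prod p_ib_i$ and define

$$L_i(u_i^js_i^l)=p_i^{j+l-1}\Lambda_i(\zeta^j\eta^l)/b_i.$$

For $\varphi$ without constant term, (3) gives $\Lambda_B(\varphi)/N=(\bigotimes_iL_i)(\varphi\circ\Psi)$. We have $L_i(1)=0$, $L_i(u_i)=1$ and $L_i(s_i)=x_i$. On monomials of degree $h\ge2$, $|L_i|\le K2^h\varepsilon^{h-1}$. So $\|\Lambda_B\|=O(|N|)$, and the monomials of degree at least two in some pair $(u_i,s_i)$ contribute only $O(K\varepsilon)\|\varphi\|$ to $\Lambda_B(\varphi)/N$.

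The operators $E_0$ and $I$ commute with the rescaling $(u_i,s_i)=p_i(\zeta_i,\eta_i)$. The functional $L_i-L_iE_{x_i}$ vanishes in degrees zero and one. In degree $h\ge2$, regularity bounds it by $K(q+x_i^2)2^h\varepsilon^{h-1}$. Consequently

$$\Lambda_B(\varphi)/N=f_\varphi(q,\boldsymbol x)+O(K\varepsilon)(q+\bar m^2)\|\varphi\|,\tag{5}$$

where

$$f_\varphi(q,\boldsymbol x)=\Bigl(\bigotimes_i(L_iE_0+x_iL_iI)\Bigr)(\varphi\circ\Psi).$$

Hold the $L_i$ fixed and regard $q$ and $\boldsymbol x$ as variables. On $|q|\le r$, $|x_i|\le1$, the function $f_\varphi$ is analytic and $O(\|\varphi\|)$. On the same domain it is within $O(K\varepsilon)\|\varphi\|$ of the function $f^0_\varphi$ obtained by setting $p_i=0$ and $d=1$ in $\Psi$ and keeping only degree one in each pair.

*Step 2: a first-order identity.* At $q=0$ and $\boldsymbol s=0$, formula (3) gives $\eta=0$ and $\partial\eta/\partial s_i=\partial\zeta/\partial u_i$, for all $\boldsymbol u$, $p_i$ and $d$. We claim that

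$$f_{\varphi-E_m\varphi}(0,\boldsymbol x)=O(\bar m^2)\|\varphi\|,\tag{6}$$

and check this on monomials.

- For $\varphi=\zeta^j$, the left side is zero.
- For $\varphi=\zeta^j\eta^l$ with $l\ge2$, we have $E_m\varphi=0$, and $\varphi\circ\Psi$ vanishes to second order at $\boldsymbol s=0$.
- For $\varphi=\zeta^j\eta$, put $\psi=\zeta^{j+1}/(j+1)$. At $\boldsymbol s=0$ we have $\varphi\circ\Psi=0$ and $\partial_{s_i}(\varphi\circ\Psi)=\partial_{u_i}(\psi\circ\Psi)$. Since $L_i$ kills constants, the coefficient of $x_i$ in $f_\varphi(0,\boldsymbol x)$ is $f_\psi(0,\boldsymbol 0)$. As $E_m\varphi=m\psi$, the linear terms cancel.

From (5) and (6) we get

$$\|\Lambda_B-\Lambda_BE_m\|=O(q+\bar m^2)|N|.\tag{7}$$

*Step 3: the quadratic term.* The value $f_\varphi^0$ is the coefficient of $t_1\cdots t_k$ after substituting $u_i=t_i$ and $s_i=x_it_i$, computed modulo all $t_i^2$. Put $Y=\prod(1+t_i)$ and $\theta=1-(1-q)\prod(1-x_it_i)$. Then $A_3=(1-\theta)Y$, and (3) becomes

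$$\zeta=\frac{Y}{1+\theta(Y-1)},\qquad\eta=\theta\zeta.\tag{8}$$

At $\boldsymbol x=0$ this gives $f^0_\eta=qf^0_\zeta=q+O(q^2)$. The coefficient of $t_1\cdots t_k$ in $Y^j\prod_{i\in J}t_i$ is $j^{k-|J|}$. Writing $\gamma=2^{k-1}-1$, we obtain at $q=0$

$$f^0_\zeta=1-\gamma m+O(\bar m^2),\qquad f^0_\eta=m-\gamma e+O(\bar m^3).$$

Therefore

$$f^0_\eta-mf^0_\zeta=q+\gamma(m^2-e)+O(q+\bar m)(q+\bar m^2).$$

The difference between $f_\eta-mf_\zeta$ and this function is $O(K\varepsilon)$ on the whole domain. By (6), it vanishes to second order in $\boldsymbol x$ at $q=0$, so it is $O(K\varepsilon)(q+\bar m^2)$. Since $b_B/N=1+O(K\varepsilon+\bar m)$, formula (5) yields

$$x_B=m+q+\gamma(m^2-e)+O(K\varepsilon+\bar m)(q+\bar m^2).$$

For small $\delta_0$ and $K\varepsilon$, this proves (4), the claim about the sign, and $|x_B|\le1$. It also allows us to replace $E_m$ by $E_{x_B}$ in (7). Finally, $\bar m\le|m|+2q$ gives $\bar m=O(|x_B|+q)$, so $q+\bar m^2=O(q+x_B^2)$. Thus $B$ is regular with a constant depending only on $\Delta$.

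For (ii), divide by $|a_1|+|b_1|$ instead of $b_1$ in the definition of $L_1$. The first estimate of Step 1 gives $\|\Lambda_B\|=O(N')$, where $N'=p_1p_2b_2(|a_1|+|b_1|)$. Up to an error $O(K\varepsilon)N'$, the pair $(a_B,b_B)$ is $p_1p_2b_2$ times the pair of coefficients of $t_1t_2$ in $(\eta,\zeta)$, computed from (8) with $Y=(1+b_1t_1)(1+t_2)$ and $\theta=a_1t_1$. These coefficients are $a_1$ and $b_1-a_1$. The norm bound follows from $|a_1|+|b_1-a_1|\ge(|a_1|+|b_1|)/2$. ∎

**Lemma 4.** *Let $T$ induce a tree, and let an edge of weight $p$ split it into $K$-regular branches $B,B'$ with that edge as their stem. For small $\varepsilon$,*

$$\mu(T)=p\,b_Bb_{B'}\Bigl[x_B+x_{B'}+O(K^2\varepsilon)(q+|x_B|+|x_{B'}|)\Bigr].$$

*Proof.* For $S\subseteq T$, the event $X\subseteq S$ holds exactly when there is no seed outside $T$, both branches are good, and the stem does not join a seeded cluster to an unconfined one. Given the first two conditions, the third has probability $1-pW$, where $W=\eta(1-\zeta')+\eta'(1-\zeta)$. Terms that depend on only one branch cancel in the alternating sum, so

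$$\mu(T)=(\Lambda_B\otimes\Lambda_{B'})\log(1-pW).$$

The linear term of the logarithm contributes $p(a_Bb_{B'}+a_{B'}b_B)$. Every monomial of $W^j$ contains $\eta$ or $\eta'$, and $\|W^j\|\le12^j$. On a monomial $\varphi$ containing $\eta$, regularity gives $|\Lambda_B(\varphi)|\le2K(q+|x_B|)|b_B|\|\varphi\|$, and likewise for $B'$. Summing over $j\ge2$ gives the error term. ∎

### A.3 The Laplacian of a Branch

Let $\mathcal L_B$ be the unweighted Laplacian of the tree $B$ with $1$ added to the diagonal entry of the root. Following [12], let $\rho(B)$ be the largest eigenvalue of $\mathcal L_B^{-1}$. The $(u,w)$ entry of this inverse counts the edges, including the stem, shared by the paths from $u$ and $w$ through the stem. So the inverse is the all-ones matrix plus the block diagonal matrix formed by the inverses for the children.

It follows that $\rho$ does not increase when we pass to a child or prune leaves, and that $|B|\le\rho(B)\le|B|+\max_i\rho(B_i)$. A single node has $\rho=1$, and any other branch satisfies

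$$\rho(B)\le(\Delta+1)\max_i\rho(B_i).\tag{9}$$

For $\kappa>0$, define from the leaves upward

$$\sigma_B=\kappa+\sum_iz_{B_i},\qquad z_B=\frac{\sigma_B}{1-\sigma_B}.\tag{10}$$

The numbers $1-\sigma$ are the pivots of Gaussian elimination on $\mathcal L_B-\kappa\,\mathrm{Id}$. Hence $\kappa\rho(B)<1$ if and only if $\sigma<1$ for all sub-branches of $B$.

For a tree $H$, let $t(H)$ be the maximum over its edges of $\min(\rho(B),\rho(B'))$, where $B,B'$ are the two sides of the edge. This quantity does not increase on passing to a subtree.

**Lemma 5.** *Some node $v$ of $H$ has $\rho\le t(H)$ for all branches of $H-v$. Moreover, $1/\lambda_2(H)\le t(H)\le2/\lambda_2(H)$.*

*Proof.* If there is no such node, let every node choose an edge leading to a branch with $\rho>t(H)$. There are fewer edges than nodes, so some edge is chosen from both ends, a contradiction. Deleting the row and column of $v$ from the Laplacian leaves the direct sum of the matrices $\mathcal L_B$ of these branches. Interlacing gives $\lambda_2\ge1/t(H)$.

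For any edge, take the lowest eigenvectors of $\mathcal L_B$ and $\mathcal L_{B'}$, extended by zero. On their span, the Rayleigh quotient of the Laplacian is at most $2/\min(\rho(B),\rho(B'))$, by $(y-y')^2\le2y^2+2y'^2$. This gives the other bound. ∎

### A.4 Completing the Proof

Fix $\delta=\delta_0/\Delta$, $L=\lceil6/\delta\rceil$ and $K=16K_0L^2$, and then take $\varepsilon$ small. Call a branch *positive* if it is $K_0$-regular with $b>0$ and $x\ge0.9q$. Suppose that all children of $B$ are positive and $m\le\delta_0$. Since $0\le e\le m^2/2$, Lemma 3(i) shows that $B$ is positive and

$$x_B\le m+2q+2^\Delta m^2,\tag{11}$$

$$x_B\ge m+0.9q+0.4m^2\quad\text{if }k\ne1.\tag{12}$$

*Proof of (a).* Put $M=\max(2^\Delta,2\Delta/\delta_0)$, $c=1/(5M)$ and $\kappa=2Mq$. We claim that every branch with $\kappa\rho(B)<1$ is positive and satisfies $Mx_B\le\sigma_B+\sigma_B^2\le\min(z_B,2)$. By induction, $Mm\le\sigma_B-\kappa<1$, so $m\le\delta_0$. Then (11) gives $Mx_B\le Mm+\kappa+(Mm)^2$, which proves the claim.

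Let $T$ be a connected set with $|T|\ge2$. Lemma 5 gives $\kappa\,t(T)\le\kappa\,t(G)\le4Mc<1$. So $T$ has a node $v$ all of whose branches are positive with $x\le2/M$. Let $B'$ be one of them. The other side $B=T\setminus B'$ has $m\le2\Delta/M\le\delta_0$, so it is positive too. Lemma 4 now gives $\mu(T)>0$. Singletons have positive intensity, and Lemma 1 finishes the proof. ∎

*Proof of (b).* Put $C=20(\Delta+1)^L$. Call a positive branch *heavy* if $x\ge\delta$.

*Finding heavy branches.* Let $B$ be a side of an edge of $H$ with $\rho(B)\ge20/q$. We claim that it has a heavy sub-branch. If not, induction shows that all its sub-branches are positive with $x<\delta$. None has exactly one child, so (12) applies throughout. Take $\kappa=q/20$ in (10). If $z_i\le x_i/10$ for the children, then $\sigma\le\kappa+m/10\le1/2$, and

$$z\le\sigma+2\sigma^2\le\kappa+4\kappa^2+m/10+0.04m^2\le x/10.$$

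All pivots are therefore positive, so $\rho(B)<20/q$, a contradiction.

By Lemma 5, both sides of some edge of $H$ have $\rho\ge C/q$. On one side, use (9) to descend $L$ generations while keeping $\rho\ge20/q$, and then choose a heavy sub-branch $Q_0$. Choose a heavy sub-branch $B'$ on the other side.

The path from the root of $Q_0$ to the root of $B'$ has internal nodes $w_1,\dots,w_h$, with $h\ge L$. Each $w_j$ has a neighbor $y_j$ in $H$ off the path. Let $Q_j=Q_{j-1}\cup\{w_j,y_j\}$, with root $w_j$ and with the next edge of the path as its stem.

*Changing the sign.* For $Q_0$, the pair $(a,b)$ is a positive multiple of $(1,\beta)$ with $1\le\beta\le1/\delta$. Apply Lemma 3(ii) $L$ times. For $Q_L$, the pair is a positive multiple of a vector that tends to $(1,\beta-L)$ uniformly as $\varepsilon\to0$. So for small $\varepsilon$, the branch $Q_L$ satisfies

$$b<0,\qquad-\delta/4\le x\le-1/(2L),\qquad\|\Lambda\|\le2K_0|b|.$$

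Then $\|\Lambda-\Lambda E_x\|\le4K_0|b|\le Kx^2|b|$, so $Q_L$ is $K$-regular.

*Producing a negative intensity.* Suppose that $L\le j<h$ and that $Q_j$ is $K$-regular with $b<0$ and $-\delta/4\le x<0$. Lemma 3(i) applies to $Q_{j+1}$, whose children have values $x$ and $q$. It shows that $Q_{j+1}$ is $K_0$-regular with $b<0$, and that

$$x_{Q_{j+1}}-x\ge2q+x^2+xq+q^2-(q+2x^2+2q^2)/10\ge0.$$

One of two cases therefore occurs.

- We reach a $K$-regular $Q_j$ with $b<0$ and $x\ge0$. Join it to the next node of the path, viewed as a one-node branch, which has $b>0$ and $x=q$.
- We reach a $K$-regular $Q_h$ with $b<0$ and $-\delta/4\le x<0$. Join it to $B'$, which has $b>0$ and $x\ge\delta$.

In both cases the bracket in Lemma 4 is positive and its prefactor is negative. We obtain an induced tree $T$ with $|T|\ge3$ and $\mu(T)<0$. By Lemma 2, the model is not imitable. ∎

*Proof of Corollary 1.* We find an induced *comb* $H$: a path with $\ell$ edges and one extra leaf at each internal node. In the grid, take an inner row and attach leaves alternately above and below. In the other case, take a shortest path between two nodes at distance $\ell$, and any third neighbor of each internal node. A repeated leaf or an additional edge would give either a shorter path or a cycle of length at most six.

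A path branch with $h$ nodes has $\rho\ge\frac1h\sum_{i,j\le h}\min(i,j)\ge h^2/3$. Cutting a middle edge gives $t(H)\ge\ell^2/12$, so $\lambda_2(H)\le24/\ell^2$. Theorem 4(b) applies. ∎

The same estimates give the examples in the introduction. Every branch has $\rho(B)\le|B|^2$, so a comb has $\lambda_2=\Theta(n^{-2})$. A complete binary branch has $|B|\le\rho(B)\le2|B|$, so a complete 3-regular tree has $\lambda_2=\Theta(n^{-1})$.

## B Proof for the Three-Node Certificate (Theorem 5)

**Lemma 6.** *Consider the path $0,1,\dots,h$ with all weights $p$, where node $i$ is a seed with probability $1-\alpha_i$. Let $N$ be the expected number of clusters that contain a seed. Then $\mathrm{Cov}(X_0,X_h)=Np^h\prod_i\alpha_i$.*

*Proof.* Use independent coins for the two directions of each edge. Given the seed set $Z$, the variables $X_0$ and $X_h$ are then independent. Put $c_i=p^i(1-p)$ for $i<h$, and $c_h=p^h$. We have

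$$\Pr(X_0=0\mid Z)=\sum_ic_i\mathbf 1[Z\cap[0,i]=\emptyset],\qquad\Pr(X_h=0\mid Z)=\sum_jc_{h-j}\mathbf 1[Z\cap[j,h]=\emptyset].$$

The two indicators are independent if $j>i$. If $j\le i$, their covariance is $\prod_l\alpha_l$ times the probability that $[j,i]$ contains a seed. In that case $c_ic_{h-j}$ is $p^h$ times the probability that $[j,i]$ is a cluster. Summing over $j\le i$ proves the lemma. ∎

The lemma applies to any path in a tree, since the subtrees hanging from the path act as independent extra chances of seeding.

*Proof of Theorem 5.* Remove the edge $vy$ and let $G'$ be the component of $v$. Primes refer to the model on $G'$. Let $\alpha_i$ be the effective probabilities of not being seeded along the $u$–$w$ path in $G'$, and put $\tau=p^{2\ell}\prod_i\alpha_i$. Let $h_1$ and $h_2$ be the probabilities that $v$ receives no activation from the side of $u$ and from the side of $w$. Then $\gamma=\Pr'(X_v=0)=\alpha_vh_1h_2$.

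Apply Lemma 6 to the two halves of the path, on which $\alpha_v$ is replaced by $\alpha_vh_2$ and $\alpha_vh_1$ respectively. This gives

$$\mathrm{Cov}'(X_u,X_v)\,\mathrm{Cov}'(X_v,X_w)=\tau\gamma N_1N_2,$$

where $N_1,N_2$ are the expected numbers of seeded clusters in the halves. Counting the seeds whose edge toward $v$ is closed shows that $N_1,N_2\ge\ell q(1-p)>1$.

In $G$, the side of $y$ only lowers $\alpha_v$, and at most one cluster contains $v$. Lemma 6 therefore gives

$$\Gamma_{uw}(\emptyset)\le\tau(N_1+N_2+1)\le3\tau\max(N_1,N_2).$$

Let $\beta\ge(1-q)(1-p)^{\Delta-1}$ be the probability that $y$ stays inactive in its own component. For an event $\mathcal E$ about the states of the nodes in $G'$,

$$\Pr(\mathcal E,X_y=0)=\beta\bigl[(1-p)\,{\Pr}'(\mathcal E)+p\gamma\,{\Pr}'(\mathcal E\mid X_v=0)\bigr].$$

The covariance of $X_u$ and $X_w$ is nonnegative in the first component of this mixture by Lemma 6, and zero in the second by Lemma 1(a). The means of $X_u$ in the two components differ by $\mathrm{Cov}'(X_u,X_v)/\gamma$, and similarly for $X_w$. The determinant of a table is its squared total mass times its normalized covariance. The law of total covariance thus gives

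$$\Gamma_{uw}(\{y\})\ge\beta^2(1-p)\,p\gamma\cdot\frac{\tau\gamma N_1N_2}{\gamma^2}=\beta^2p(1-p)\,\tau N_1N_2.$$

The assumption on $\ell$ implies $\beta^2p(1-p)\min(N_1,N_2)>3$. Hence $\Gamma_{uw}(\{y\})>\Gamma_{uw}(\emptyset)$, and Theorem 2 completes the proof. ∎
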